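# Global Linearization of the Group Lasso for an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under white Gaussian noise of variance $\sigma^2$, we show that the prediction of the group Lasso with $G$ blocks lies within mean squared distance $\sigma^2G$ of a ridge estimator with deterministic weights. Nothing is assumed about the design, the mean or the regularization parameter, and the bound is sharp. The weights depend on the mean and solve an explicit convex program. The same bound holds for every penalty that is a closed convex nondecreasing function of $G$ Euclidean seminorms, finite near the origin. For the group Lasso, $G$ can be replaced by a constant multiple of $1+s\log(eG/s)$, where $s$ is the expected number of selected blocks. We deduce deterministic formulas, with explicit additive errors, for the risk and the degrees of freedom on every design.

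## 1. Introduction

We observe $y=\mu_0+\varepsilon\in\mathbb R^Q$, where $\varepsilon$ is a noise vector, and regress it on a fixed matrix $X\in\mathbb R^{Q\times N}$. The rank of $X$ is arbitrary, and $\mu_0$ need not be of the form $X\beta_0$.

### 1.1. Group Lasso and Block Penalties

Let $\mathcal B$ be a partition of $\{1,\dots,N\}$ into $G$ blocks. For weights $\lambda_b>0$, the group Lasso (Yuan & Lin, 2006) solves
$$\min_{\beta\in\mathbb R^N}\ \tfrac12\|y-X\beta\|^2+\sum_{b\in\mathcal B}\lambda_b\|\beta_b\|.$$
It is a special case of
$$\min_{\beta\in\mathbb R^N}\ \tfrac12\|y-X\beta\|^2+h\big((\|D_b\beta\|)_{b\in\mathcal B}\big).\tag{$\mathcal P_h$}$$
Here $\mathcal B$ is any index set of size $G$ and the $D_b$ are arbitrary matrices with $N$ columns. The function $h:\mathbb R^G\to\mathbb R\cup\{+\infty\}$ is always *admissible*: closed, convex, even in each coordinate and finite near $0$. It is then nondecreasing on $[0,\infty)^G$.

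This class contains overlapping groups, the group elastic net, the $\ell^q$–$\ell^2$ norms for $1\le q\le\infty$, group SLOPE, the constrained group Lasso, and least squares over an intersection of $G$ centered ellipsoids. All solutions $\hat\beta$ of $(\mathcal P_h)$ give the same prediction $\hat\mu(y)=X\hat\beta$.

### 1.2. Risk and Degrees of Freedom

For $\varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$, the risk and the degrees of freedom (DOF) are
$$\mathcal R(\hat\mu)=\mathbb E\|\hat\mu(y)-\mu_0\|^2,\qquad df=\sigma^{-2}\,\mathbb E\langle\varepsilon,\hat\mu(y)\rangle .$$
Suppose that $X$ has full column rank and $\lambda_b=\lambda$. Vaiter et al. (2012a) prove that, for almost every $y$, the group Lasso satisfies
$$\partial\hat\mu(y)=X_I\big(X_I^{\mathrm T}X_I+\lambda\,\delta\circ P\big)^{-1}X_I^{\mathrm T}.\tag{1}$$
In this formula $I$ is the set of nonzero blocks of $\hat\beta$, the operator $\delta$ divides block $b$ by $\|\hat\beta_b\|$, and $P$ projects it onto $\hat\beta_b^\perp$. The trace of (1) estimates $df$ without bias. This does not tell us how $df$ or $\mathcal R$ depend on $X$, $\mu_0$ and $\lambda$.

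Our starting point is that deleting $P$ from (1) gives a ridge smoother, and that this change has rank at most one per selected block. Locally, the group Lasso thus differs from a ridge estimator in at most $G$ directions. We prove a global version of this observation, with a single ridge estimator for the whole law of $y$, however often the support changes.

### 1.3. Previous Works

Yuan & Lin (2006) propose an approximation of the DOF and justify it for orthogonal designs. Unbiased estimates are given by Kato (2009) for the constrained problem and by Vaiter et al. (2012a; 2012b) for the penalized one. They are extended to partly smooth penalties by Vaiter et al. (2017) and to adaptive weights by Bernardi et al. (2025). Bellec & Zhang (2021) bound the variance of such estimates.

Bounds on the risk up to constants are known under restricted eigenvalue conditions (Lounici et al., 2011). Exact asymptotics have mainly been obtained for orthogonal or random designs (Donoho et al., 2013; Thrampoulidis et al., 2018; Bellec & Kuchibhotla, 2019). The first of these papers also studies the limit of large blocks. The best performance of convex penalties is studied for Gaussian designs by Celentano & Montanari (2022), and for rotationally invariant ones by Tan et al. (2026).

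Without a random design, Chatterjee (2014) characterizes the error of constrained least squares through expected suprema of Gaussian processes. Juditsky & Nemirovski (2018) show that linear estimators are nearly minimax over intersections of ellipsoids. Their result compares worst-case risks, whereas ours compares two estimators at each $\mu_0$. We are not aware of an earlier approximation of the group Lasso by a fixed linear map that holds for every design.

Two ideas in the proofs are borrowed. One is the representation of the group Lasso as a ridge estimator with *data-dependent* weights (Micchelli & Pontil, 2005; Bach, 2008). The other is localization by repeated bisection (Lovász & Simonovits, 1993; Fradelizi & Guédon, 2006), in the multidimensional form used for the waist inequality of Gromov (2003); see Klartag (2017). The phenomenon itself is analogous to the convergence of vector spin systems to the spherical model (Stanley, 1968).

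### 1.4. Contributions

Theorem 1 bounds by $\sigma^2G$ the mean squared distance from $\hat\mu(y)$ to an explicit linear estimator $Sy$. It holds for every design and admissible penalty, when $y$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. For the group Lasso, Theorem 2 replaces $G$ by the number of selected blocks, up to a logarithmic factor.

For white Gaussian noise, Theorem 3 gives the risk and the DOF. When $X$ has full column rank, it also shows that the matrix (1) estimates $S$. The corollaries concern the best convex penalty on disjoint blocks, i.i.d. noise with finite variance, sharpness, and the Yuan–Lin approximation.

The risk formula is exact to first order whenever the risk is large compared with these error bounds, which is typical of large blocks. We make no such claim for the ordinary Lasso, where the error can be as large as the risk. Section 3 contains the proofs.

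### 1.5. Notations

We write $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $X_b$ for the columns of $X$ in block $b$. When $\mathcal B$ is a partition and $t\in[0,\infty)^G$, we set
$$K_t=\sum_b t_bX_bX_b^{\mathrm T},\qquad R_t=(\mathrm{Id}+K_t)^{-1},\qquad S_t=\mathrm{Id}-R_t .$$
The smallest number of nonzero blocks among the solutions at $y$ is denoted by $\hat s=\hat s(y)$. On $[0,G]$ we define the concave function
$$\kappa(s)=1+s\log(eG/s),\qquad\kappa(0)=1 .$$
Under white noise, a linear estimator $y\mapsto Ay$ has risk $\mathcal R(A)=\|\mu_0-A\mu_0\|^2+\sigma^2\|A\|_F^2$.

## 2. Main results

We work under the following assumption.

**Assumption $(\mathbf N_\sigma)$.** The matrix $M=\mathbb E[yy^{\mathrm T}]$ is invertible, and $y=T(z)$ for a standard Gaussian vector $z\in\mathbb R^n$ and a $\sigma$-Lipschitz map $T$.

It holds for $y\sim\mathcal N(\mu_0,\Gamma)$ with $0\prec\Gamma\preceq\sigma^2\mathrm{Id}$. By the contraction theorem of Caffarelli (2000), it also holds for any density $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}\mathrm{Id}$.

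### 2.1. Global Parameterization

**Definition 1.** The *equivalent smoother* of $(\mathcal P_h)$ is $S=XB$, where $B$ solves the deterministic convex problem
$$\min_{B\in\mathbb R^{N\times Q}}\ \tfrac12\mathbb E\|y-XBy\|^2+h\Big(\big(\sqrt{\mathbb E\|D_bBy\|^2}\big)_{b\in\mathcal B}\Big).\tag{2}$$

**Proposition 1.** *Let $M$ be invertible. Then $S$ exists, is unique and is a continuous function of $M$. It is symmetric and $0\preceq S\preceq\mathrm{Id}$. Moreover:*

1. *There is $w\in[0,\infty]^G$ such that, for every $v\in\mathbb R^Q$, $Sv$ is the prediction of the ridge problem*
$$\min_\beta\ \tfrac12\|v-X\beta\|^2+\tfrac12\sum_bw_b\|D_b\beta\|^2,$$
*where $w_b=\infty$ stands for the constraint $D_b\beta=0$.*
2. *For the group Lasso, $S=S_t$ for any minimizer $t\in[0,\infty)^G$ of the convex function $\operatorname{tr}(MR_t)+\sum_b\lambda_b^2t_b$. These minimizers are the solutions of*
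$$\mathbb E\|X_b^{\mathrm T}R_ty\|^2\le\lambda_b^2\quad\text{for all }b,\qquad\text{with equality if }t_b>0.\tag{3}$$

For white noise, the left side of (3) equals $\|X_b^{\mathrm T}R_t\mu_0\|^2+\sigma^2\|X_b^{\mathrm T}R_t\|_F^2$.

Our main result is the following.

**Theorem 1.** *Assume $(\mathbf N_\sigma)$. For every $X$, every family $(D_b)$ and every admissible $h$,*
$$\mathbb E\|\hat\mu(y)-Sy\|^2\le\sigma^2G.$$
*Moreover, for each $x>0$, $\|\hat\mu(y)-Sy\|\le\sigma(\sqrt G+\sqrt{2x})$ with probability at least $1-e^{-x}$.*

The bound does not depend on the dimensions, the block sizes, the conditioning of $X$ or the size of the signal. When few blocks are selected, it improves as follows.

**Theorem 2.** *Assume $(\mathbf N_\sigma)$. For the group Lasso with any design and any weights,*
$$\mathbb E\|\hat\mu(y)-Sy\|^2\le64\,\sigma^2\kappa(\mathbb E\hat s).$$
*Moreover, for each $x>0$, $\|\hat\mu(y)-Sy\|\le\sigma\big(6\sqrt{\kappa(\hat s)}+3\sqrt{2x}\big)$ with probability at least $1-2e^{-x}$.*

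When $\sigma$ is known, the last bound is observable. We do not know whether the logarithm in $\kappa$ is necessary.

### 2.2. Risk and Degrees of Freedom

**Theorem 3.** *Let $y\sim\mathcal N(\mu_0,\sigma^2\mathrm{Id})$. Put $k=G$ for a general admissible penalty, and $k=\min\{G,64\kappa(\mathbb E\hat s)\}$ for the group Lasso.*

1. *The law of $\hat\mu(y)$ is within quadratic Wasserstein distance $\sigma\sqrt k$ of $\mathcal N(S\mu_0,\sigma^2S^2)$, and*
$$\big|\sqrt{\mathcal R(\hat\mu)}-\sqrt{\mathcal R(S)}\big|\le\sigma\sqrt k .$$
2. *One has $\|\mathbb E\,\partial\hat\mu(y)-S\|_F\le\sqrt k$ and*
$$|df-\operatorname{tr}S|\le\sqrt{k\operatorname{rank}X}.$$
3. *Consider the group Lasso with $\lambda_b=\lambda$ and $X$ of full column rank. There is a universal constant $C$ such that, for each $x>0$, with probability at least $1-4e^{-x}$,*
$$\|\partial\hat\mu(y)-S\|_F\le C\sqrt{1+\hat s\log(2Q)+x}.$$

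For disjoint blocks of average size $m=N/G$, the numbers $\sqrt{\mathcal R(\hat\mu)/(\sigma^2N)}$ and $df/N$ are therefore determined to within $1/\sqrt m$, uniformly over designs, means and admissible penalties. This uniformity lets us optimize over the penalty.

**Corollary 1.** *Let $y\sim\mathcal N(\mu_0,\sigma^2\mathrm{Id})$, let $\mathcal B$ be a partition and $D_b\beta=\beta_b$. Put $\mathcal R_\star=\inf_t\mathcal R(S_t)$. Every admissible $h$ satisfies*
$$\sqrt{\mathcal R(\hat\mu)}\ge\sqrt{\mathcal R_\star}-\sigma\sqrt G.$$
*The infimum of $\sqrt{\mathcal R(\hat\mu)}$ over the weights of the group Lasso is at most $\sqrt{\mathcal R_\star}+\sigma\sqrt G$.*

Thus no admissible function of the block norms improves on the best weighted group Lasso by more than $2\sigma\sqrt G$ in root risk. This is an oracle statement, since the best weights depend on $\mu_0$.

Because $S$ depends only on $M$, the same smoother also describes non-Gaussian noise.

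**Corollary 2.** *Let the entries of $\varepsilon$ be i.i.d., centered, with variance $\sigma^2\in(0,\infty)$. There is a function $\omega$, depending only on their law, with $\omega(u)\to0$ as $u\to0$, such that for all $X$, $\mu_0$, $(D_b)$ and admissible $h$,*
$$Q^{-1}\,\mathbb E\|\hat\mu(y)-Sy\|^2\le\omega(G/Q).$$

Block soft thresholding shows that the constant in Theorem 1 is optimal, that no affine map achieves a smaller order, and that the error in the DOF has the right order.

**Corollary 3.** *Consider the group Lasso with $X=\mathrm{Id}$, $\lambda_b=\lambda$ and $y\sim\mathcal N(\mu_0,\mathrm{Id})$. Then $S$ multiplies block $b$ by $(1-\lambda/\theta_b)_+$, where $\theta_b^2=\|\mu_{0,b}\|^2+|b|$. Moreover:*

1. *If the partition is fixed and $\|\mu_{0,b}\|=\lambda+\sqrt\lambda$ for all $b$, then $\mathbb E\|\hat\mu(y)-Sy\|^2\to G$ as $\lambda\to\infty$.*
2. *If instead $\|\mu_{0,b}\|=\lambda$, then $\inf_{A,a}\mathbb E\|\hat\mu(y)-Ay-a\|^2\to(\frac14-\frac1{2\pi})G$.*
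3. *If $\mu_0=0$, $|b|=m$ for all $b$ and $\lambda=\sqrt m$, then $(df-\operatorname{tr}S)/\sqrt{GN}\to1/(2\sqrt\pi)$ as $m\to\infty$.*

Finally, for blocks with orthonormal columns, the approximation of Yuan & Lin (2006) is
$$\widetilde{df}=\sum_b\Big(\mathbf 1_{\hat\beta_b\ne0}+(|b|-1)\frac{\|\hat\beta_b\|}{\|\beta^{\mathrm{LS}}_b\|}\Big),$$
where $\beta^{\mathrm{LS}}$ is the least squares estimate. It can underestimate the DOF by an arbitrary factor.

**Corollary 4.** *Take two blocks of size $m$ with $X_b^{\mathrm T}X_b=\mathrm{Id}$ and $X_1^{\mathrm T}X_2=\rho\,\mathrm{Id}$, where $0\le\rho<1$. Let $y\sim\mathcal N(0,\mathrm{Id})$ and $\lambda_1=\lambda_2=\sqrt{m(4-3\rho^2)}/(4-\rho^2)$. Then*
$$\lim_{m\to\infty}\frac{\mathbb E\,\widetilde{df}}{df}=\frac{\sqrt{(1-\rho^2)(4-3\rho^2)}}{2-\rho^2}.$$

## 3. Proofs

We use two standard facts about an $L$-Lipschitz function $f$ of a standard Gaussian vector (Boucheron et al., 2013):
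$$\operatorname{Var}f\le L^2,\qquad\mathbb P\big(f>\mathbb Ef+L\sqrt{2x}\big)\le e^{-x}.\tag{4}$$

Problems $(\mathcal P_h)$ and (2) are both instances of a problem with a matrix response $Y\in\mathbb R^{Q\times\ell}$:
$$\min_{Z\in\mathbb R^{N\times\ell}}\ \tfrac12\|Y-XZ\|_F^2+h\big((\|D_bZ\|_F)_b\big).\tag{5}$$
The first is the case $Y=y$. The second is the case $Y=M^{1/2}$, with $Z=BM^{1/2}$.

**Lemma 1.** *Problem (5) has a solution. A matrix $Z$ is a solution if and only if there are matrices $U_b$ such that, with $p_b=\|D_bZ\|_F$ and $q_b=\|U_b\|_F$,*
$$X^{\mathrm T}(Y-XZ)=\sum_bD_b^{\mathrm T}U_b,\qquad\langle D_bZ,U_b\rangle=p_bq_b\ \text{ for all }b,\qquad q\in\partial h(p).\tag{6}$$
*The prediction $\hat\mu(Y)=XZ$ is unique, and both $\hat\mu$ and $2\hat\mu-\mathrm{Id}$ are $1$-Lipschitz.*

*Proof.* A direction of recession of the objective is annihilated by $X$ and is a direction of recession of the penalty. The penalty is even, so the objective is constant in that direction. Hence the minimum is attained (Rockafellar, 1970, Theorem 27.1).

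The convex function $\Psi(V)=h((\|V_b\|_F)_b)$ is finite near $0$, so the chain rule for subdifferentials applies (ibid., Theorem 23.9). Optimality is therefore equivalent to the first equation of (6) for some $U\in\partial\Psi((D_bZ)_b)$. The conjugate of $\Psi$ is $h^*((\|U_b\|_F)_b)$, and
$$\sum_b\langle D_bZ,U_b\rangle\le\langle p,q\rangle\le h(p)+h^*(q).$$
Thus $U$ is a subgradient exactly when both inequalities are equalities. This gives (6).

If $Z$ and $Z'$ are solutions at $Y$ and $Y'$, monotonicity of the subdifferential gives $\|XZ-XZ'\|_F^2\le\langle XZ-XZ',Y-Y'\rangle$. The last assertions follow. $\square$

In particular, if $A$ is symmetric and $0\preceq A\preceq\mathrm{Id}$, then
$$v\mapsto\hat\mu(v)-Av=\tfrac12\big(2\hat\mu(v)-v\big)-\tfrac12(2A-\mathrm{Id})v\quad\text{is 1-Lipschitz.}\tag{7}$$

### 3.1. Proof of Proposition 1

By Lemma 1, $S=\hat\mu(M^{1/2})M^{-1/2}$ exists, is unique and is continuous in $M$.

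Take $Z,U_b,p,q$ as in (6) for $Y=M^{1/2}$. Put
$$B=ZM^{-1/2},\qquad W_b=U_bM^{-1/2},\qquad A_b=D_bB+W_b,\qquad R=\mathrm{Id}-S,$$
and $\theta_b=(\mathbb E\|A_by\|^2)^{1/2}$. The second condition of (6) is the equality case of the Cauchy–Schwarz inequality. Hence there are $c_b\in[0,1]$ such that
$$D_bB=c_bA_b,\qquad W_b=(1-c_b)A_b,\qquad p_b=c_b\theta_b,\qquad q_b=(1-c_b)\theta_b .\tag{8}$$
The first condition of (6), followed by multiplication by $B^{\mathrm T}$, gives
$$X^{\mathrm T}R=\sum_bD_b^{\mathrm T}W_b,\qquad S^{\mathrm T}R=\sum_bc_b(1-c_b)A_b^{\mathrm T}A_b .\tag{9}$$
So $S^{\mathrm T}=S^{\mathrm T}S+S^{\mathrm T}R$ is symmetric and $S\succeq S^2$. This means that $0\preceq S\preceq\mathrm{Id}$.

Let $w_b=(1-c_b)/c_b\in[0,\infty]$. If $c_b>0$ then $W_bv=w_bD_bBv$, and if $c_b=0$ then $D_bBv=0$. The first identity of (9) is thus the optimality condition of $Bv$ in the ridge problem. This proves item 1.

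The function in item 2 is coercive, and it is convex because matrix inversion is operator convex. Its derivative in $t_b$ is $\lambda_b^2-\mathbb E\|X_b^{\mathrm T}R_ty\|^2$, so (3) characterizes its minimizers. Given a solution of (3), put $U_b=X_b^{\mathrm T}R_tM^{1/2}$ and $Z_b=t_bU_b$. Then $XZ=S_tM^{1/2}$ and (6) holds for $h(p)=\sum_b\lambda_b|p_b|$. Hence $S=S_t$. $\square$

### 3.2. Proof of Theorem 1

We begin (**1.**) by bounding the error by the total variance, for any law that shares $G$ quadratic moments with that of $y$. We then show (**2.**) that one can preserve $G$ moments, without lowering the error, while reducing the total variance to $\sigma^2G$. Step (**3.**) combines these facts.

**1. An inequality that uses only $G$ moments.** We keep the notation of Section 3.1.

**Lemma 2.** *Let $y'$ be a bounded random vector with $\mathbb E\|A_by'\|^2=\theta_b^2$ for all $b$. Then*
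$$\mathbb E\|\hat\mu(y')-Sy'\|^2\le\mathbb E\|y'-\mathbb Ey'\|^2 .$$

*Proof.* Put $a=\mathbb Ey'$, $\xi=y'-a$, $\hat\mu=\hat\mu(y')$ and $\hat r=y'-\hat\mu$. For a given value of $y'$, let $\hat\beta,\hat u_b,\hat p,\hat q$ satisfy (6) with $Y=y'$. Since $\partial h$ is monotone,
$$\langle\hat p,\hat q\rangle+\langle p,q\rangle\ge\langle\hat p,q\rangle+\langle p,\hat q\rangle .\tag{10}$$

On the left side, (6) gives $\langle\hat p,\hat q\rangle=\langle\hat\mu,\hat r\rangle$. By (8), (9) and the assumption on $y'$,
$$\langle p,q\rangle=\sum_bc_b(1-c_b)\theta_b^2=\mathbb E\langle Sy',Ry'\rangle=\langle Sa,Ra\rangle+\mathbb E\langle S\xi,R\xi\rangle .$$

For the right side, Jensen's inequality gives $\|A_ba\|\le\theta_b$. Hence $\|W_ba\|\le q_b$ and $\|D_bBa\|\le p_b$, so that
$$\langle\hat p,q\rangle\ge\sum_b\langle D_b\hat\beta,W_ba\rangle=\langle\hat\mu,Ra\rangle,\qquad\langle p,\hat q\rangle\ge\sum_b\langle D_bBa,\hat u_b\rangle=\langle Sa,\hat r\rangle .$$

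Inserting these four relations in (10) yields
$$\langle\hat\mu-Sa,\ \hat r-Ra\rangle+\mathbb E\langle S\xi,R\xi\rangle\ge0 .$$
Let $\eta=\hat\mu-Sy'$. Then $\hat\mu-Sa=S\xi+\eta$ and $\hat r-Ra=R\xi-\eta$, and therefore
$$\|\eta\|^2\le\langle\eta,(R-S)\xi\rangle+\langle S\xi,R\xi\rangle+\mathbb E\langle S\xi,R\xi\rangle .$$
The first term on the right is at most $\frac12\|\eta\|^2+\frac12\|(R-S)\xi\|^2$. Taking expectations, we obtain
$$\mathbb E\|\eta\|^2\le\mathbb E\big[\|(R-S)\xi\|^2+4\langle S\xi,R\xi\rangle\big]=\mathbb E\|(R+S)\xi\|^2=\mathbb E\|\xi\|^2.\qquad\square$$

**2. Localization.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For a convex body $K$, let $\gamma_K$ be $\gamma$ conditioned on $K$. The variance inequality of Brascamp & Lieb (1976) gives $\operatorname{Cov}(\gamma_K)\preceq\mathrm{Id}$. We denote by $y^{(i)}$ the vector $T(z)$ conditioned on $\|z\|\le i$.

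**Lemma 3.** *Let $f:\mathbb R^Q\to\mathbb R^G$ and $g:\mathbb R^Q\to\mathbb R$ be continuous, and let $i\ge1$. There is a bounded random vector $y'$ with*
$$\mathbb Ef(y')=\mathbb Ef(y^{(i)}),\qquad\mathbb Eg(y')\ge\mathbb Eg(y^{(i)}),\qquad\mathbb E\|y'-\mathbb Ey'\|^2\le\sigma^2G .$$

*Proof.* Let $K_0$ be the centered ball of radius $i$. Put $\bar f=f\circ T-\mathbb Ef(y^{(i)})$ and $\bar g=g\circ T$. It suffices to find a probability measure $\nu$ on $K_0$ with
$$\int\bar f\,d\nu=0,\qquad\int\bar g\,d\nu\ge\int\bar g\,d\gamma_{K_0},\qquad\operatorname{tr}\operatorname{Cov}(\nu)\le G.\tag{11}$$
Indeed, if $z'\sim\nu$ and $y'=T(z')$, then $\mathbb E\|y'-\mathbb Ey'\|^2\le\mathbb E\|T(z')-T(\mathbb Ez')\|^2\le\sigma^2G$.

If $n\le G$, take $\nu=\gamma_{K_0}$. Otherwise, list the surjective affine maps $\mathbb R^n\to\mathbb R^{G+1}$ with rational coefficients as $\Lambda_1,\Lambda_2,\dots$ We construct nested convex bodies $K_j$ with $\int_{K_j}\bar f\,d\gamma=0$.

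Given $K_{j-1}$ and a unit vector $v\in\mathbb R^{G+1}$, consider the half-space $H_v=\{z:\langle v,\Lambda_jz\rangle\ge0\}$. The map
$$v\mapsto\int_{K_{j-1}\cap H_v}\bar f\,d\gamma\in\mathbb R^G$$
is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $v$, and hence at $-v$. If the boundary of $H_v$ misses the interior of $K_{j-1}$, set $K_j=K_{j-1}$. If not, let $K_j$ be whichever of the two bodies $K_{j-1}\cap H_{\pm v}$ gives $\bar g$ the larger Gaussian average. In both cases this average does not decrease, and $\Lambda_j$ has no zero in the interior of $K_j$.

Let $\nu$ be a weak limit point of the measures $\gamma_{K_j}$. It satisfies the first two conditions of (11), its covariance is at most $\mathrm{Id}$, and it is supported in $K_\infty=\bigcap_jK_j$. The third condition will follow once we know that $\dim K_\infty\le G$.

Suppose that $K_\infty$ contains $G+2$ affinely independent points. Some affine map sends them to the vertices of a simplex of $\mathbb R^{G+1}$ having $0$ in its interior. This is an open condition, so it holds for some $\Lambda_j$. Then $0\in\operatorname{int}\Lambda_j(K_j)=\Lambda_j(\operatorname{int}K_j)$ (Rockafellar, 1970, Theorem 6.6), which is a contradiction. $\square$

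**3. Conclusion.** The second moment matrix of $y^{(i)}$ tends to $M$. For large $i$, the vector $y^{(i)}$ therefore has an equivalent smoother $S^{(i)}$, with associated matrices $A_b^{(i)}$, and $S^{(i)}\to S$. Apply Lemma 3 with
$$f(v)=\big(\|A^{(i)}_bv\|^2\big)_b,\qquad g(v)=\|\hat\mu(v)-S^{(i)}v\|^2 .$$
The resulting $y'$ satisfies the assumption of Lemma 2 relative to $y^{(i)}$. Hence
$$\mathbb E\big[\|\hat\mu(y)-S^{(i)}y\|^2\,\mathbf 1_{\|z\|\le i}\big]\le\mathbb Eg(y^{(i)})\le\mathbb Eg(y')\le\sigma^2G .$$
Fatou's lemma gives the bound in expectation. The tail bound follows from (7) and (4). $\square$

### 3.3. Proof of Theorem 2

We control the error by a gap between objective values, which can be compared across supports. Let $\varphi(v)$ be the optimal value of the group Lasso with response $v$, and let
$$F(v,t)=\tfrac12\langle v,R_tv\rangle+\tfrac12\sum_b\lambda_b^2t_b .$$
With the convention that $t_b=0$ imposes $\beta_b=0$, one has
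$$\langle v,R_tv\rangle=\min_\beta\ \|v-X\beta\|^2+\sum_b\|\beta_b\|^2/t_b .\tag{12}$$
Minimizing first over $t$ shows that $\varphi(v)=\min_{t\ge0}F(v,t)$. We may therefore define
$$u_t(v)=\sqrt{2\big(F(v,t)-\varphi(v)\big)} .$$

**Lemma 4.** *For every $t$, the function $u_t$ is $1$-Lipschitz and $\|\hat\mu(v)-S_tv\|\le u_t(v)$. Under $(\mathbf N_\sigma)$, any solution $t^\star$ of (3) minimizes $\mathbb Eu_t(y)^2$, and $\mathbb Eu_{t^\star}(y)^2\le\sigma^2G$.*

*Proof.* The function $\varphi$ is convex. At $v$, it is touched from above by $\frac12\|\cdot-\hat\mu(v)\|^2$ plus a constant, so it is differentiable with $\nabla\varphi(v)=v-\hat\mu(v)$. The nonnegative function $g_t=u_t^2/2$ thus has gradient $\hat\mu(v)-S_tv$, which is $1$-Lipschitz by (7). It follows that
$$0\le g_t\big(v-\nabla g_t(v)\big)\le g_t(v)-\tfrac12\|\nabla g_t(v)\|^2 .$$
Hence $\|\nabla g_t\|\le u_t$. For each $c>0$, the gradient of $\sqrt{2g_t+c}$ then has norm at most $1$. Letting $c\to0$ shows that $u_t$ is $1$-Lipschitz.

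The minimizing property of $t^\star$ is item 2 of Proposition 1. For the last bound, let $t^{(i)}$ minimize $\mathbb EF(y^{(i)},\cdot)$. Apply Lemma 3 with $f(v)=(\|X_b^{\mathrm T}R_{t^{(i)}}v\|^2)_b$ and $g=g_{t^{(i)}}$. Conditions (3) hold for $y'$ as they do for $y^{(i)}$, so $t^{(i)}$ also minimizes $\mathbb EF(y',\cdot)$.

Put $a=\mathbb Ey'$ and choose $t'$ with $F(a,t')=\varphi(a)$. Since $R_{t'}\preceq\mathrm{Id}$ and $\varphi$ is convex,
$$\mathbb EF(y',t^{(i)})\le\mathbb EF(y',t')\le\varphi(a)+\tfrac12\mathbb E\|y'-a\|^2\le\mathbb E\varphi(y')+\tfrac12\sigma^2G .$$
Thus $\mathbb Eg_{t^{(i)}}(y^{(i)})\le\sigma^2G/2$. Comparison with $t=0$ gives $\sum_b\lambda_b^2t^{(i)}_b\le\mathbb E\|y^{(i)}\|^2$, so the sequence $t^{(i)}$ has a limit point $t$. By Fatou's lemma $\mathbb Eu_t(y)^2\le\sigma^2G$, and the same bound holds for the minimizer $t^\star$. $\square$

Let $\Delta=(\mathbb Eu_{t^\star}(y)^2)^{1/2}$, so that $\mathbb E\|\hat\mu(y)-Sy\|^2\le\Delta^2$.

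For $J\subset\mathcal B$, let $\varphi_J$ be the value of the group Lasso restricted to the blocks of $J$. Let $t^J$ minimize $\mathbb EF(y,\cdot)$ among the vectors supported in $J$. Define
$$u_J=u_{t^J}(y),\qquad v_J=\sqrt{2\big(F(y,t^J)-\varphi_J(y)\big)} .$$
Apply Lemma 4 to the full problem and to the restricted one, noting that $v_\emptyset=0$. Both $u_J$ and $v_J$ are $\sigma$-Lipschitz functions of $z$, and $\mathbb Ev_J\le\sigma\sqrt{|J|}$. By (4) and the minimality of $t^\star$, we also have $\mathbb Eu_J\ge\Delta-\sigma$.

Since $\binom Gs\le e^{\kappa(s)}$ and $\kappa(s)\ge1+s$, one has $\sum_Je^{-2\kappa(|J|)}\le1$. By (4) and a union bound, with probability at least $1-e^{-x}$, every $J$ satisfies
$$v_J-u_J\le\sigma\sqrt{|J|}+\sigma-\Delta+2\sigma\sqrt{4\kappa(|J|)+2x}.$$
Take for $J$ the support of a solution with $\hat s$ nonzero blocks. Then $\varphi_J(y)=\varphi(y)$, so the left side vanishes. As $1+\sqrt s\le\sqrt{2\kappa(s)}$, we obtain, with probability at least $1-e^{-x}$,
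$$\Delta/\sigma\le(4+\sqrt2)\sqrt{\kappa(\hat s)}+2\sqrt{2x}.\tag{13}$$

By (7) and (4), $\|\hat\mu(y)-Sy\|\le\Delta+\sigma\sqrt{2x}$ with probability at least $1-e^{-x}$. Together with (13), this proves the tail bound.

Finally, integrating the tail inequality (13) and using the concavity of $\sqrt\kappa$ gives
$$\Delta/\sigma\le(4+\sqrt2)\sqrt{\kappa(\mathbb E\hat s)}+\sqrt{2\pi}\le8\sqrt{\kappa(\mathbb E\hat s)}.\qquad\square$$

### 3.4. Proof of Theorem 3

Put $\eta=\hat\mu(y)-Sy$. By Theorems 1 and 2, $\mathbb E\|\eta\|^2\le\sigma^2k$.

**1.** The pair $(\hat\mu(y),Sy)$ is a coupling of the two laws. The bound on the risk is the triangle inequality in $L^2$.

**2.** Since $\hat\mu$ is Lipschitz, Gaussian integration by parts gives $\mathbb E\,\partial\hat\mu(y)-S=\sigma^{-2}\mathbb E[\eta\varepsilon^{\mathrm T}]$. The variables $\varepsilon_j/\sigma$ are orthonormal in $L^2$, so Bessel's inequality bounds the Frobenius norm of this matrix by $\sqrt k$. Its trace is $df-\operatorname{tr}S$ and its range lies in that of $X$. The bound on the DOF follows from $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|_F$.

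**3.** We may assume that $\sigma=1$. Note that $G\le N\le Q$. Let $\hat t_b=\|\hat\beta_b\|/\lambda$. Then
$$S_{\hat t}=X_I(X_I^{\mathrm T}X_I+\lambda\delta)^{-1}X_I^{\mathrm T},$$
and (6) gives $\hat\mu(y)=S_{\hat t}\,y$. The matrices $S_{\hat t}$ and (1) both lie between $0$ and $\mathrm{Id}$. Their difference has rank at most $\operatorname{rank}(\mathrm{Id}-P)=\hat s$. Hence $\|\partial\hat\mu(y)-S_{\hat t}\|_F\le\sqrt{\hat s}$ almost surely.

Write $E_t=S_t-S$, so that $\eta=E_{\hat t}\,y$. In view of Theorem 2, it suffices to prove that, with probability at least $1-2e^{-x}$, every $s$ and every $t$ with $s$ nonzero entries satisfy
$$\|E_t\|_F\le\|E_ty\|+C'\sqrt{1+s\log(2Q)+x},\tag{14}$$
for a universal $C'\ge1$.

The operator norm of $E_t$ is at most $1$, so $\|E_t\|_F\le\sqrt Q$ and we may assume $x\le Q$. We work on the event $\|\varepsilon\|\le3\sqrt Q$, whose probability is at least $1-e^{-x}$. On this event, (14) is immediate if $\|E_t\mu_0\|>4\sqrt Q$. We discard such $t$.

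Fix a support of size $s\ge1$. Each entry of $E_t$ and of $E_t\mu_0$ is a polynomial of degree at most $Q$ in $s$ variables, divided by $\det(\mathrm{Id}+K_t)>0$. Its position relative to the grid $Q^{-2}\mathbb Z\cap[-4Q,4Q]$ is determined by the signs of polynomials of degree at most $Q$. Over all entries, there are at most $18Q^5$ such polynomials.

By Warren's bound, $\ell\ge s$ polynomials of degree at most $d$ in $s$ variables realize at most $(8ed\ell/s)^s$ sign vectors in $\{-,0,+\}^\ell$ (Goldberg & Jerrum, 1995). Choose one remaining $t$ for each realized sign vector. Over all supports of size $s$, this gives at most $(144eQ^7)^s$ deterministic representatives. For $s=0$ the only representative is $t=0$.

If $t'$ represents $t$, corresponding entries differ by at most $Q^{-2}$. Therefore
$$\|E_t-E_{t'}\|_F\le1/Q,\qquad\|(E_t-E_{t'})y\|\le4 .$$
For fixed $t'$, one has $\mathbb E\|E_{t'}y\|^2\ge\|E_{t'}\|_F^2$. By (4), with probability at least $1-e^{-x'}$,
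$$\|E_{t'}y\|\ge\|E_{t'}\|_F-1-\sqrt{2x'} .$$
A union bound with $x'=x+(s+1)\log2+s\log(144eQ^7)$ proves (14). $\square$

### 3.5. Proofs of the Corollaries

*Proof of Corollary 1.* Let $w$ be given by Proposition 1, and put $t_b=1/(w_b+c)$ for $c>0$. By (12), as $c\downarrow0$, the quantity $\langle v,R_tv\rangle$ decreases to
$$\min_\beta\ \|v-X\beta\|^2+\sum_bw_b\|\beta_b\|^2=\langle v,(\mathrm{Id}-S)v\rangle .$$
Hence $S_t\to S$ and $\mathcal R(S)\ge\mathcal R_\star$. Theorem 3 gives the lower bound.

Conversely, discard the blocks with $X_b=0$, which play no role. Given $t$, choose $\lambda_b^2=\mathbb E\|X_b^{\mathrm T}R_ty\|^2>0$. Then (3) holds, so this group Lasso has equivalent smoother $S_t$. Its root risk is at most $\sqrt{\mathcal R(S_t)}+\sigma\sqrt G$. $\square$

*Proof of Corollary 2.* Write $\varepsilon_j=\tau(z_j)$, with $z$ standard Gaussian and $\tau$ square integrable. For $c>0$, choose a nonconstant $L_c$-Lipschitz function $\tau'$ within distance $c$ of $\tau$ in Gaussian $L^2$. The vector $y'=\mu_0+(\tau'(z_j))_j$ satisfies $(\mathbf N_{L_c})$. Let $S'$ be its equivalent smoother.

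Expand the coordinates of $y$ and $y'$ in an orthonormal basis of their span in $L^2$, and let $Y$ and $Y'$ be the matrices of coefficients. Since $YY^{\mathrm T}=M$, the matrices $BY$ and $W_bY$ of Section 3.1 satisfy (6). Thus $\hat\mu(Y)=SY$, and likewise $\hat\mu(Y')=S'Y'$.

By Lemma 1, both $Sy-S'y'$ and $\hat\mu(y)-\hat\mu(y')$ have $L^2$ norm at most $\|Y-Y'\|_F\le c\sqrt Q$. Applying Theorem 1 to $y'$ proves the claim with $\omega(u)=\inf_{c>0}(2c+L_c\sqrt u)^2$. $\square$

*Proof of Corollary 3.* The vector $t_b=(\theta_b/\lambda-1)_+$ solves (3), which gives $S$. Recall that $\hat\mu_b=(1-\lambda/\|y_b\|)_+\,y_b$. In items 1 and 2 we may assume, by rotation invariance, that $\mu_{0,b}$ is a positive multiple of a fixed unit vector $n_b$. Put $\zeta_b=\langle n_b,\varepsilon_b\rangle$.

**1.** For fixed $\varepsilon$ and large $\lambda$,
$$\|\hat\mu_b-(Sy)_b\|=\frac\lambda{\theta_b}\,\big|\,\|y_b\|-\theta_b\big|\longrightarrow|\zeta_b| .$$
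By Fatou's lemma the lower limit of the error is at least $G$. Theorem 1 gives the matching upper bound.

**2.** Here $\hat\mu_b\to(\zeta_b)_+n_b$ pointwise, and also in $L^2$ because $\|\hat\mu_b\|\le\|\varepsilon_b\|$. The squared distance from $(\zeta_b)_+$ to the affine functions of $\varepsilon$ is $\operatorname{Var}((\zeta_b)_+)-\frac14=\frac14-\frac1{2\pi}$.

**3.** Here $S=0$ and $df=G\,\mathbb E[\chi(\chi-\sqrt m)_+]$, where $\chi=\|\varepsilon_b\|$. The variable $\chi-\sqrt m$ converges in law to $\mathcal N(0,\frac12)$, and its moments are bounded by (4). Hence $df/(G\sqrt m)\to1/(2\sqrt\pi)$. $\square$

*Proof of Corollary 4.* The matrix $\Gamma=X^{\mathrm T}X$ has eigenvalues $1\pm\rho$, each with multiplicity $m$. For $t=(1,1)$, the two diagonal blocks of $X^{\mathrm T}R_t^2X=\Gamma(\mathrm{Id}+\Gamma)^{-2}$ have trace
$$\frac m2\sum_\pm\frac{1\pm\rho}{(2\pm\rho)^2}=m\,\frac{4-3\rho^2}{(4-\rho^2)^2}=\lambda_b^2 .$$
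So $t$ solves (3), and Theorem 3 gives
$$\frac{df}m\longrightarrow\sum_\pm\frac{1\pm\rho}{2\pm\rho}=\frac{4-2\rho^2}{4-\rho^2}.$$

By Theorem 1, $\mathbb E\|\hat\beta-X^{\mathrm T}R_ty\|^2\le2/(1-\rho)$. The variable $\|X_b^{\mathrm T}R_ty\|$ has second moment $\lambda_b^2$ and, by (4), variance at most $1$. Hence $\|\hat\beta_b\|/\sqrt m\to\sqrt{4-3\rho^2}/(4-\rho^2)$ in $L^2$.

Since $\beta^{\mathrm{LS}}_b\sim\mathcal N(0,(1-\rho^2)^{-1}\mathrm{Id})$, we also have $\sqrt m/\|\beta_b^{\mathrm{LS}}\|\to\sqrt{1-\rho^2}$ in $L^2$. The product converges in $L^1$, so
$$\frac{\mathbb E\,\widetilde{df}}m\longrightarrow\frac{2\sqrt{(1-\rho^2)(4-3\rho^2)}}{4-\rho^2}.$$
The ratio of the two limits is the announced one. $\square$
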